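\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}\newtheorem{assumption}{Assumption}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE\bf A Short Proof of Event-Triggered Time Coordination of UAVs over Fixed Digraphs with a Spanning Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short proof of the theorem of Kang, Kaminer, Cichella, and Hovakimyan on event-triggered time coordination of UAVs. For a fixed digraph with a directed spanning tree, bounded path-following errors, and a trigger threshold bounded away from zero, the theorem provides gains for which the coordination error obeys an exponential input-to-state estimate and the inter-event times have a positive lower bound. We derive it from one eigenvector computation and the variation-of-constants formula. No Lyapunov function, large-gain argument, or consensus theorem is used. The proof applies whenever the coupling gain $a$, the damping gain $b$, and the largest in-degree $\bar d$ satisfy $b^2>2a\bar d$, and it gives a convergence rate in closed form. It covers every pair of gains and every rate certified by the original analysis.
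\end{abstract}

\section{INTRODUCTION}
Many missions require several UAVs to reach their destinations together in spite of disturbances. In coordinated path following, each vehicle tracks a point that moves along a planned trajectory according to a virtual time, and the vehicles synchronize their virtual times over a network \cite{Xargay2013,Cichella2015}.

Kang, Kaminer, Cichella, and Hovakimyan \cite{Kang2025} showed that this synchronization is possible with event-triggered communication (ETC) over a digraph with a directed spanning tree. Their proof changes coordinates, transfers the spectrum of the Laplacian to a reduced matrix, and solves a Lyapunov equation for that matrix. It then builds a composite Lyapunov function, dominates the cross terms by a large gain, and invokes an input-to-state stability lemma. The Gronwall--Bellman inequality finally excludes Zeno behavior. Their treatment of time-varying networks \cite{Kang2023} follows the same Lyapunov plan.

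A second route can be assembled from the literature on double integrators. With continuous communication and no disturbances, Ren \cite{Ren2008} proved consensus with a group reference velocity for sufficiently large damping. Exact eigenvalue criteria for second-order consensus were developed in \cite{Zhu2009,Yu2010}. From such a criterion and Gershgorin's discs, Wang et al.\ \cite[proof of Theorem~1]{Wang2024} obtained the degree condition $b^2>2a\bar d$; the case of a directed ring appears in \cite[Remark~3]{Parsegov2018}. Seyboth, Dimarogonas, and Johansson \cite{Seyboth2013} treated event-induced errors, under thresholds of the form used here, as inputs in the variation-of-constants formula. This route needs the algebraic simplicity of the zero eigenvalue of the Laplacian \cite{RenBeard2005}, a factorization of the closed-loop characteristic polynomial, and a root test for quadratics with complex coefficients. A convergence rate requires a further estimate.

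The contribution of this paper is a self-contained proof of \cite[Theorem~1]{Kang2025} that dispenses with both the Lyapunov construction and these three ingredients. We keep the elementary parts of the second route: Gershgorin's disc, the quadratic relation between closed-loop and Laplacian eigenvalues, and variation of constants. The spanning tree is handled by the classical discrete maximum principle. A single sum-of-squares identity, \eqref{sos} below, then gives stability, the gain condition, and the rate at once. The gain condition is that of \cite{Wang2024}. We do not know of an earlier appearance of the identity or of the rate \eqref{rate}.

Section~\ref{sec:prelim} fixes the graph notation, and Section~\ref{sec:frame} recalls the coordination problem. Section~\ref{sec:main} contains the theorem and its complete proof. Section~\ref{sec:comp} checks that none of the gains or rates of \cite{Kang2025} is lost, and Section~\ref{sec:concl} concludes.

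\section{PRELIMINARIES}\label{sec:prelim}
\subsection{Graph Theory}
Let $\mathcal D$ be a digraph on the nodes $1,\dots,n$, $n\ge2$, with at least one edge and no self-loops. The set $\mathcal N_i$ of neighbors of $i$ consists of the nodes that transmit to $i$. The adjacency matrix $\mathcal A$ and the Laplacian $L$ act by
\[
(\mathcal Ax)_i=\sum_{j\in\mathcal N_i}x_j,\qquad
(Lx)_i=\sum_{j\in\mathcal N_i}(x_i-x_j).
\]
We write $1_n$ for the vector of ones, and $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces.

Let $\bar d\triangleq\max_i|\mathcal N_i|<n$. The matrix $\bar d\,\mathbb I_n-L$ has nonnegative entries and row sums $\bar d$. Looking at an entry of largest modulus in an eigenvector, we see that every eigenvalue $\mu$ of $L$ lies in the Gershgorin disc $|\bar d-\mu|\le\bar d$, that is,
\begin{equation}\label{disc}
|\mu|^2\le2\bar d\,\re\mu .
\end{equation}
Since $\tr L>0$, some eigenvalue of $L$ is nonzero. Let $\mu_*$ be the smallest real part of a nonzero eigenvalue. By \eqref{disc}, $0<\mu_*\le2\bar d$.

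Let the rows of $Q\in\mathbb R^{(n-1)\times n}$ be an orthonormal basis of the orthogonal complement of $1_n$. Then $Q$ is onto, its kernel is spanned by $1_n$, and $Q^\top Q=\mathbb I_n-1_n1_n^\top/n$. As $L1_n=0$,
\begin{equation}\label{LQQ}
LQ^\top Q=L.
\end{equation}

\section{TIME-COORDINATED PATH-FOLLOWING FRAMEWORK}\label{sec:frame}
The setting is that of \cite{Kang2025}.

\subsection{Path Following of a Single UAV}
The $i$th UAV has position $p_i(t)$ and is assigned a trajectory
\begin{equation}\label{traj}
p_{d,i}:[0,t_f]\to\mathbb R^3 .
\end{equation}
It tracks the point $p_{d,i}(\gamma_i(t))$, where $\gamma_i$ is its virtual time. Stack the errors $e_{PF,i}\triangleq p_i-p_{d,i}(\gamma_i)$ into a vector $e_{PF}$. The only property required of the path-following controller is that, for some $\rho>0$,
\begin{equation}\label{pf}
\|e_{PF}(t)\|\le\rho,\qquad t\ge0 .
\end{equation}

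\subsection{Time Coordination of Multiple UAVs}
A desired pace $\dot\gamma_d(t)$ is given. It is taken to be locally absolutely continuous, so that $\ddot\gamma_d$ is meaningful. The objectives are
\begin{equation}\label{obj}
\gamma_i=\gamma_j,\qquad\dot\gamma_i=\dot\gamma_d\qquad\text{for all }i,j .
\end{equation}

\begin{assumption}\label{as1}
Transmissions are directed and arrive instantly.
\end{assumption}
\begin{assumption}\label{as2}
UAV $i$ hears only the UAVs in $\mathcal N_i$.
\end{assumption}
\begin{assumption}\label{as3}
The fixed digraph $\mathcal D$ has a directed spanning tree: there is a node, the root, whose information reaches all other nodes along directed paths.
\end{assumption}

\noindent\textit{Problem:} Show that, under these assumptions, the ETC law below brings the fleet exponentially into a neighborhood of \eqref{obj}, and that its events do not accumulate.

\section{MAIN RESULT}\label{sec:main}
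The coordination law of \cite{Kang2025} is
\begin{align}
\ddot\gamma_i&=-b(\dot\gamma_i-\dot\gamma_d)-a\sum_{j\in\mathcal N_i}(\gamma_i-\hat\gamma_j)+\bar\alpha_i,\label{law}\\
\bar\alpha_i&=k_{PF}\frac{\dot p_{d,i}(\gamma_i)^\top e_{PF,i}}{\|\dot p_{d,i}(\gamma_i)\|+\eta},\nonumber
\end{align}
with $a,b,k_{PF},\eta>0$. As in \cite{Kang2025}, the law is taken to be in force for all $t\ge0$. If the mission is stopped, the estimates below hold up to that time.

UAV $j$ transmits at its event times $0=t^j_0<t^j_1<\cdots$. On $[t^j_k,t^j_{k+1})$, the estimate $\hat\gamma_j$ solves
\begin{equation}\label{est}
\begin{gathered}
\ddot{\hat\gamma}_j=-b(\dot{\hat\gamma}_j-\dot\gamma_d),\\
\hat\gamma_j(t^j_k)=\gamma_j(t^j_k),\qquad\dot{\hat\gamma}_j(t^j_k)=\dot\gamma_j(t^j_k).
\end{gathered}
\end{equation}
With $e_j\triangleq\hat\gamma_j-\gamma_j$, the next event occurs at
\[
t^j_{k+1}=\inf\{t>t^j_k:|e_j(t)|>h(t)\},
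\]
where $h(t)=c_1+c_2e^{-c_3t}$, $c_1>0$, and $c_2,c_3\ge0$. Thus $|e_j(t)|\le h(t)$ throughout.

Let $\gamma$, $e$, and $\bar\alpha$ be the vectors with entries $\gamma_i$, $e_i$, and $\bar\alpha_i$. The coordination error $\xi_{TC}=[\xi_1^\top\ \xi_2^\top]^\top$ is defined by
\[
\xi_1=Q\gamma,\qquad\xi_2=\dot\gamma-\dot\gamma_d1_n,
\]
and vanishes exactly when \eqref{obj} holds. With $w\triangleq a\mathcal Ae+\bar\alpha$, the law \eqref{law} reads $\ddot\gamma=-b\xi_2-aL\gamma+w$. By \eqref{LQQ},
\begin{equation}\label{sys}
\begin{gathered}
\dot\xi_{TC}=F\xi_{TC}+G(w-\ddot\gamma_d1_n),\\
F\triangleq\begin{bmatrix}0&Q\\-aLQ^\top&-b\mathbb I_n\end{bmatrix},\qquad
G\triangleq\begin{bmatrix}0\\\mathbb I_n\end{bmatrix}.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem}
Let Assumption~\ref{as3} hold and let $b^2>2a\bar d$. Then every eigenvalue $s$ of $F$ satisfies $\re s<-\lambda_{TC}$, where
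\begin{equation}\label{rate}
\lambda_{TC}\triangleq\frac ab\Big(1-\frac{2a\bar d}{b^2}\Big)\mu_*>0 .
\end{equation}
\end{lemma}
\begin{proof}
Write the two blocks of an eigenvector as $Qx$ and $v$. By \eqref{LQQ},
\begin{equation}\label{eig}
Qv=sQx,\qquad(s+b)v=-aLx .
\end{equation}

Suppose $s=0$, and take $x$ and $v$ real. Then $v$ is a multiple of $1_n$, and hence so is $Lx$. But $(Lx)_i\ge0$ where $x_i$ is largest and $(Lx)_i\le0$ where $x_i$ is smallest, so $Lx=0$ and $v=0$. Since $Lx=0$, every neighbor of a node that maximizes $x$ also maximizes $x$. Following a path back to the root shows that the root maximizes $x$, and likewise it minimizes $x$. Thus $Qx=0$ and the eigenvector is zero, a contradiction.

Hence $s\ne0$, and \eqref{eig} forces $v\ne0$. Multiplying the first equation by $LQ^\top$ and using the second gives
\[
Lv=sLx=\mu v,\qquad\mu\triangleq-s(s+b)/a .
\]
If $\mu=0$, then $s=-b<-2a\bar d/b<-\lambda_{TC}$. Otherwise $\re\mu\ge\mu_*$. With $\sigma=\re s$ we have
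\begin{align*}
a^2|\mu|^2&=|s|^2(|s|^2+2b\sigma+b^2),\\
a\re\mu&=|s|^2-2\sigma^2-b\sigma,
\end{align*}
and therefore
\begin{equation}\label{sos}
a^2|\mu|^2-ab^2\re\mu-b^3\sigma=(|s|^2+b\sigma)^2+(b\sigma)^2 .
\end{equation}
The right side is positive because $s\ne0$. By \eqref{disc},
\[
b^3\sigma<-a(b^2-2a\bar d)\re\mu\le-b^3\lambda_{TC}.\qedhere
\]
\end{proof}

The following is \cite[Theorem~1]{Kang2025}, with an explicit range of gains in place of the assertion that suitable gains exist.

\begin{theorem}\label{thm}
Suppose that the trajectories \eqref{traj} are followed with errors satisfying \eqref{pf}, and that the virtual times obey \eqref{law}, \eqref{est}, and the triggering rule above under Assumptions~\ref{as1}--\ref{as3}. Take any $a,b,\eta>0$ with $b^2>2a\bar d$, and define $\lambda_{TC}$ by \eqref{rate}. Then, for all $t\ge0$,
\begin{multline}\label{iss}
\|\xi_{TC}(t)\|\le\kappa_1\|\xi_{TC}(0)\|e^{-\lambda_{TC}t}\\
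+\kappa_2\sup_{\tau\ge0}\big(an\sqrt n\,h(\tau)+k_{PF}\|e_{PF}(\tau)\|+|\ddot\gamma_d(\tau)|\big),
\end{multline}
where the finite constants
\[
\kappa_1\triangleq\sup_{t\ge0}e^{\lambda_{TC}t}\|e^{Ft}\|,\qquad
\kappa_2\triangleq\frac{\sqrt n\,\kappa_1}{\lambda_{TC}}
\]
depend only on $a$, $b$, and $\mathcal D$.

In addition, the intervals $t^i_{k+1}-t^i_k$ have a positive lower bound, given in \eqref{dwell}, that is independent of $i$ and $k$.
\end{theorem}
\begin{proof}
We work on the maximal interval $[0,T)$ on which the solution exists and events have not accumulated, and show at the end that $T=\infty$.

By Lemma~\ref{lem}, each entry of $e^{\lambda_{TC}t}e^{Ft}$ is a sum of polynomials times decaying exponentials, so $\kappa_1<\infty$. Since $|e_j|\le h$ and $|\bar\alpha_i|\le k_{PF}\|e_{PF,i}\|$,
\[
\|w\|\le an\sqrt n\,h+k_{PF}\|e_{PF}\|\le\bar w,
\]
where $\bar w\triangleq an\sqrt n(c_1+c_2)+k_{PF}\rho$. The solution of \eqref{sys} is
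\begin{equation}\label{voc}
\xi_{TC}(t)=e^{Ft}\xi_{TC}(0)+\int_0^te^{F(t-\tau)}G(w-\ddot\gamma_d1_n)\,d\tau .
\end{equation}
Taking norms, with $\|e^{Ft}\|\le\kappa_1e^{-\lambda_{TC}t}$ and $\|1_n\|=\sqrt n$, gives \eqref{iss}.

We turn to the events. Since $FG1_n=-bG1_n$ and the first block of $G1_n$ is zero, $\ddot\gamma_d$ contributes nothing to $\xi_1$ in \eqref{voc}. Hence $u\triangleq aLQ^\top\xi_1-w$ satisfies
\[
\|u\|\le\bar u\triangleq a\|L\|\kappa_1\big(\|\xi_{TC}(0)\|+\bar w/\lambda_{TC}\big)+\bar w .
\]
Subtracting \eqref{law} from \eqref{est} gives $\ddot e_i+b\dot e_i=u_i$ on $[t^i_k,t^i_{k+1})$, with $e_i(t^i_k)=\dot e_i(t^i_k)=0$. Therefore
\[
|\dot e_i(t)|=\Big|\int_{t^i_k}^te^{-b(t-\tau)}u_i(\tau)\,d\tau\Big|\le\bar u\,(t-t^i_k),
\]
and $|e_i(t)|\le\bar u\,(t-t^i_k)^2/2$. An event requires $|e_i|$ to reach $h\ge c_1$, so
\begin{equation}\label{dwell}
t^i_{k+1}-t^i_k\ge\sqrt{2c_1/\bar u}>0 .
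\end{equation}
If $T$ were finite, \eqref{dwell} would allow only finitely many events before $T$, and \eqref{voc} would keep $\dot\gamma$ and $\gamma$ bounded there. The solution would then extend beyond $T$. Thus $T=\infty$.
\end{proof}

\begin{remark}
The bound on the inter-event times in \cite{Kang2025} involves an upper bound on $|\ddot\gamma_d|$, and the proof there takes $\eta$ large. Neither restriction is needed above.
\end{remark}

\section{COMPARISON WITH THE LYAPUNOV ANALYSIS}\label{sec:comp}
The algorithm is unchanged, and simulations of it can be found in \cite{Kang2025}. The theorem there specifies its gains and rate inside the proof, so we check here that Theorem~\ref{thm} includes them. Nothing in this section is used in Section~\ref{sec:main}.

Let $\bar L=QLQ^\top$ and $r=a/b$. The proof in \cite{Kang2025} takes $\beta>0$ and symmetric positive definite matrices $\Psi,\Xi$ with $\bar L^\top\Psi+\Psi\bar L=\Xi$. Put $\psi=\lambda_{\max}(\Psi)$ and $g=\lambda_{\min}(\Xi)/(2\psi)$. That proof certifies the gains $a,b$ and a rate $\lambda>0$ when the matrix
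\begin{equation}\label{test}
\begin{bmatrix}
2\psi(rg-\frac32\lambda)&-rn(\psi+\frac\beta2)\\[2pt]
-rn(\psi+\frac\beta2)&\beta(b-rn-\frac32\lambda)
\end{bmatrix}
\end{equation}
is positive semidefinite; see \cite[(15)]{Kang2025}.

\begin{proposition}\label{prop}
If \eqref{test} is positive semidefinite for some $\lambda>0$, then $b^2>2an>2a\bar d$ and $\lambda\le\lambda_{TC}$.
\end{proposition}
\begin{proof}
If $\bar Lq=\mu q$ with $q\ne0$, then $2(\re\mu)\,q^*\Psi q=q^*\Xi q$, so $\re\mu\ge g$. Since $\bar LQ=QL$, every nonzero eigenvalue of $L$ is an eigenvalue of $\bar L$, and hence $g\le\mu_*$. Also $(n-1)g\le\tr\bar L=\tr L\le n(n-1)$, so $g\le n$.

Put $y=2rg/b$ and $\theta=2rn/b$, so that $0<y\le\theta$. Evaluate the quadratic form of \eqref{test} at $[1/\sqrt{2\psi}\ \ y/\sqrt\beta]^\top$ and use $\psi+\beta/2\ge\sqrt{2\psi\beta}$. This gives
\begin{align*}
\tfrac32\lambda(1+y^2)&\le rg-2rny+(b-rn)y^2\\
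&=rg\big[(1-\theta)(1+y)+y-\theta\big]\\
&\le rg(1-\theta)(1+y).
\end{align*}
As $1+y\le\frac32(1+y^2)$, we obtain $0<\lambda\le rg(1-\theta)$. Both claims follow from $\theta=2an/b^2$, $\bar d<n$, and $g\le\mu_*$.
\end{proof}

For example, the five-vehicle simulation in \cite{Kang2025} uses $a=3.75$ and $b=4.82$, so $b^2/(2a)\approx3.1$. By Proposition~\ref{prop}, these gains do not pass the test \eqref{test} for $n=5$. Theorem~\ref{thm} covers them on every digraph with a directed spanning tree and $\bar d\le3$. On a directed chain, $\bar d=\mu_*=1$ and $\lambda_{TC}\approx0.527$.

The inter-event bound of \cite{Kang2025} is $\nu^{-1}\ln(1+\nu c_1/\bar u)$, where $\nu=\sqrt{1+b^2}$ and $\bar u$ is an upper bound on $|u_i|$. For the same value of $\bar u$, it does not exceed \eqref{dwell}, because $\ln(1+z)\le\sqrt{2z}$ for $z\ge0$.

Our formulas for $\kappa_1$ and $\kappa_2$ differ from those in \cite{Kang2025}. By its definition, $\kappa_1$ is the smallest constant valid for $\dot\xi=F\xi$ at the rate $\lambda_{TC}$. We make no numerical comparison for $\kappa_2$, since \cite[(18)]{Kang2025} contains constants that belong to the time-varying analysis of \cite{Kang2023} and are not defined in \cite{Kang2025}.

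\section{CONCLUSION}\label{sec:concl}
On a fixed digraph with a directed spanning tree, the time-coordination theorem of \cite{Kang2025} follows from a maximum principle, the identity \eqref{sos}, and variation of constants. The argument holds for all gains with $b^2>2a\bar d$ and gives the rate \eqref{rate}. It uses the fact that $F$ is constant, so it does not treat the time-varying networks of \cite{Kang2023}.

\end{document}
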